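# Stochastic coexistence windows and lifetimes for competitive spreading processes on high-degree bilayer expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the exact $SI_1SI_2S$ process on $n$ nodes when both layers are expanders of large degree $d$ and each process has a single healing rate. The two reproduction numbers approach a common value $R>1$ and differ by $O(1/d)$. We show that on the time scale $d$ the process follows a one-dimensional equation, whose drift differs from the mean-field drift by an explicit term of the same order. On independent Erdős–Rényi layers of equal mean degree $d\ge\log n$, the interval of rates that permits coexistence is asymptotically half as long as the mean-field model predicts. For directed layers and equal healing rates the ratio is $1/(2R+2)$. Inside this interval, coexistence lasts for a time $\exp((V+o(1))n/d)$ when $d=o(n/\log n)$, and we compute $V$. When $d$ is proportional to $n$, it lasts only for a time of order $n$. Finally, we give regular networks on which the cost-optimal mean-field extinction design eliminates the wrong process.

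## I. Introduction

Designs for competitive spreading processes are usually computed from a mean-field model. Watkins, Nowzari, Preciado and Pappas [1] compared that model with the stochastic process and reported a discrepancy. The steady states agreed on their extinction designs. On dense random layers with both processes endemic, however, the prediction was off by about $0.2$ and the sample paths were widely scattered.

Dense random graphs are where one expects a mean-field model to be at its best. We therefore ask whether the coexistence it predicts on such networks is real. Two random layers of degree $d$ distinguish between their processes only at order $1/d$, which is also the order of the neglected correlations. We show that, as a result, the error does not disappear as the degree grows, and we find the correct equation.

*Literature review.* The $SI_1SI_2S$ model originates in [2]. Sahneh and Scoglio [3] showed that its mean-field version has a coexistence region when the degree vectors of the layers are not parallel. See [4] for the later mean-field theory.

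Rigorous error bounds for mean-field models on large graphs appear in [5]–[7]. In particular, Keliger and Ráth [6] obtain the sharp order $1/d$ on undirected graphs. These bounds concern bounded time intervals, whereas we need the coefficient of the error over times of order $d$ and far longer. Pair approximations [8] model the missing correlations through a heuristic closure.

For the exact process on the complete graph, Lopes and Luczak [9] determine the extinction time of the weaker strain. Kogan et al. [10], extending [11], derive a diffusion approximation for equally strong strains. Neuhauser [12] treats a common lattice with equal healing rates. Klodt and Krejca [13] bound the survival time of a different two-party process on jumbled graphs.

Our slow coordinate is Katzenberger's projection [14], and we use the perturbed test function method in the exponential form described in [15]. Perturbing a neutral particle system is also the idea behind [16].

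*Statement of contributions.* Under an expansion hypothesis that allows weighted, directed and overlapping layers, we determine the slow dynamics of the exact process (Theorem 1). When these dynamics have a single attractor and $d=o(n/\log n)$, we find the exponential order of the first extinction time (Theorem 2). For dense layers we find its limit law (Theorem 3). We know of no earlier rigorous determination of the coexistence window or its lifetime in this regime.

### A. Notation and Mathematical Review

*Vectors and matrices.* For an array $f$ indexed by the nodes, $\langle f\rangle=n^{-1}\sum_if_i$ and $\|f\|_j=\langle|f|^j\rangle^{1/j}$. For $n\times n$ matrices, $\|M\|$ is the spectral norm, $(M,N)=n^{-1}\operatorname{tr}M^TN$, and $M\circ N$ is the entrywise product. We write $M^\circ$ for $M$ with its diagonal set to zero, and $\Pi=\mathbf 1\mathbf 1^T/n$. The positive constants $c,C$ do not depend on $n$. "With high probability" (w.h.p.) means with probability tending to one.

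*Markov processes.* We write $L$ for the generator and $\nabla F$ for the change of a function $F$ in one transition. The sum of $|\nabla F|^2$ over the at most $2n$ possible transitions is $\Gamma(F)$. We use Aldous's tightness criterion and the Yamada–Watanabe theorem [17]. The latter gives uniqueness for scalar diffusions with Lipschitz drift and $\frac12$-Hölder diffusion coefficient. We also use the following standard consequences of Girsanov's formula and the entropy and Pinsker inequalities.

**Proposition 1 (Change of Measure).** *Let $\tilde{\mathbb P}$ be obtained from the law $\mathbb P$ of a finite Markov chain by multiplying a set of rates, of total size $\varrho_t$, by a predictable factor $1-\lambda_t\in[0,1]$. Its relative entropy satisfies $\mathrm{Ent}\le\tilde{\mathbb E}\int\lambda_t^2\varrho_t\,dt$. Every event $\Omega$ satisfies $\mathbb P(\Omega)\ge\tilde{\mathbb P}(\Omega)-\sqrt{\mathrm{Ent}/2}$. If $\tilde{\mathbb P}(\Omega)\ge\frac12$, then also $\mathbb P(\Omega)\ge\frac14e^{-2\mathrm{Ent}}$.*

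## II. Model and Problem Statement

Each node is susceptible or carries exactly one process $k\in\{A,B\}$. Let $Z_i=(Z_i^A,Z_i^B)^T$ be the indicators of the two infected states, and let $S_i=1-Z_i^A-Z_i^B$. A susceptible node $i$ acquires $k$ at rate $\sum_{j\ne i}\beta^k_{ji}Z_j^k$. A node carrying $k$ heals at a fixed rate $\delta_k>0$. The mean-field model treats the $Z_i^k$ as probabilities that obey
$$\dot Z_i^k=S_i\sum_{j\ne i}\beta_{ji}^kZ_j^k-\delta_kZ_i^k.$$
The prevalences are $p=(p_A,p_B)^T=(x,y)^T=\langle Z\rangle$, and $s=\langle S\rangle$.

Fix $R>1$ and put $m=1-1/R$. We measure each layer against the complete graph by writing
$$\beta_{ji}^k=\delta_kR\,(1/n+E_{ij}^k)\quad(i\ne j),\qquad E^k_{ii}=0.\tag{1}$$
Let $\mu_k=\langle E^k\mathbf 1\rangle$. The centered row and column sums are $r^k=E^k\mathbf 1-\mu_k\mathbf 1$ and $u^k=(E^k)^T\mathbf 1-\mu_k\mathbf 1$. With the average reproduction numbers $R_k=(n\delta_k)^{-1}\sum_{i\ne j}\beta_{ji}^k$, the advantage of $A$ is
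$$\Delta=\mu_A-\mu_B=(R_A-R_B)/R.$$

**Assumption 1 (Expansion).** There are a constant $C_0$ and a sequence $\varepsilon\to0$ with $\varepsilon\ge1/n$ such that, for both $k$,
$$\|E^k\|+\|r^k\|_4+\|u^k\|_4\le C_0\sqrt\varepsilon,\qquad|E^k_{ij}|\le C_0\varepsilon,$$
and the absolute row and column sums of $E^k$ are at most $C_0$.

For the layers of degree $d$ in Section V, this holds with $\varepsilon=1/d$.

Let $q_{kl}$ be the inner product $(\cdot,\cdot)$ of the symmetric parts of $E^k$ and $E^l$. Let $\omega_{kl}$ be that of their skew-symmetric parts. For $x\in[0,m]$ and $y=m-x$, define
$$g^{\rm mf}(x)=\Delta+\langle u^Ar^A-u^Br^B\rangle-\big\langle(r^A+u^A-r^B-u^B)(xr^A+yr^B)\big\rangle,\tag{2}$$
$$\begin{aligned}g(x)={}&g^{\rm mf}(x)-(1-x)q_{AA}+(1-y)q_{BB}+(y-x)q_{AB}\\&+\frac{x(\delta_B\omega_{BB}-\delta_A\omega_{AB})-y(\delta_A\omega_{AA}-\delta_B\omega_{AB})}{\delta_A(1-y)+\delta_B(1-x)},\end{aligned}\tag{3}$$
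and
$$\nu(x)=\delta_Ax+\delta_By,\qquad a(x)=\delta_A\delta_B\,xy/\nu(x).$$
Apart from $\Delta$, every term of (2) and (3) is $O(\varepsilon)$ by Assumption 1.

**Assumption 2 (Convergence).** We have $g/\varepsilon\to G$ and $g^{\rm mf}/\varepsilon\to G^{\rm mf}$ uniformly, and $1/(n\varepsilon)\to\vartheta\in[0,1]$. The initial prevalences converge to $(x_0,y_0)$ with $x_0,y_0>0$ and $x_0+y_0<1$.

In particular $\Delta=O(\varepsilon)$. The placement of the initial infections is arbitrary. We ask three questions.

(a) Coexistence: for which rates does the exact process sustain both $A$ and $B$?

(b) Lifetime: for how long does it do so?

(c) Design: can an optimal mean-field allocation select the wrong survivor?

## III. Coexistence Conditions

**Problem 1 (Slow Dynamics).** Determine the evolution of the prevalences on the time scale $1/\varepsilon$.

Put $z_i=Z_i-p$, $D=\operatorname{diag}(\delta_A,\delta_B)$ and $K=D(I+Rp\mathbf 1^T)$. Define $\phi_i=(\phi_i^A,\phi_i^B)^T$ by
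$$\phi^k=E^kZ^k=p_k(\mu_k+r^k)+E^kz^k.$$
Since $S_iZ_i=0$, we have $LZ_i=D(RS_i(p+\phi_i)-Z_i)$. Using $S_i=s-\mathbf 1^Tz_i$, we obtain
$$Lp=(Rs-1)Dp+RD\langle S\phi\rangle,\qquad Lz_i=-Kz_i+e_i,\tag{4}$$
where $e=RD(S\phi-\langle S\phi\rangle)$ satisfies $\|e\|_2\le C\sqrt\varepsilon$. With the $2\times2$ matrices $W^k=\langle z\,(E^kz)^T\rangle$,
$$\langle S\phi^k\rangle=sp_k\mu_k+s\langle u^kz^k\rangle-p_k\mathbf 1^T\langle r^kz\rangle-(\mathbf 1^TW^k)_k.\tag{5}$$
We collect the entries of $\langle r^kz\rangle$, $\langle u^kz\rangle$ and $W^k$, for both $k$, in one vector $U$.

The leading term of $Lp$ moves $p$ along the curve $t\mapsto(xe^{\delta_At},ye^{\delta_Bt})$ toward the segment $x+y=m$. Let $(w,m-w)$ be the point where this curve meets the segment. By the implicit function theorem, $w=w(p)$ is $x$ times a smooth positive function wherever $x+y>0$. The quantity $\delta_A^{-1}\log x-\delta_B^{-1}\log y$ is constant on each curve, and differentiating it gives
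$$\delta_Ax\,\partial_xw=a(w)=-\delta_By\,\partial_yw.\tag{6}$$
On the segment, (6) and its derivatives give
$$\sum_k\delta_kp_k(\partial_kw)^2=a,\qquad\sum_k\delta_kp_k\,\partial_k^2w=a\,\frac{\delta_B-\delta_A}{\nu}.\tag{7}$$

Fix $\eta>0$ such that $1/R$ and $1-x_0-y_0$ lie in $(4\eta,1-4\eta)$. Let $\mathcal D=\{\eta\le s\le1-\eta\}$ and $\mathcal D'=\{2\eta\le s\le1-2\eta\}$. By (4), the drift of $s$ on $\mathcal D\setminus\mathcal D'$ points inward and is bounded away from zero. For small fixed $\kappa$, the function $\Theta=e^{\kappa n(2\eta-s)}+e^{\kappa n(s-1+2\eta)}$ therefore satisfies $L\Theta\le Cn$ on $\mathcal D$. Starting in $\mathcal D'$, every stopping time $\tau$ obeys
$$\mathbb P(\text{exit from }\mathcal D\text{ by time }\tau)\le(2+Cn\,\mathbb E\tau)e^{-cn}.\tag{8}$$
The same argument shows that, from the given initial state, the process stays in $\mathcal D'$ until time $e^{cn}$ w.h.p.

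We call $r^k$ and $u^k$ the *static fields*. The *dynamic fields* are the arrays $Mz$, where $M$ is $E^A$, $E^B$ or one of their transposes. Let $\Sigma=\operatorname{diag}(p)-pp^T$. The first lemma says that products of fields average as if the nodes were independent, up to an error that the dynamics dissipate.

**Lemma 1 (Relaxation).** *Under Assumption 1 there are nonnegative functions $Q,H$ of the configuration with the following properties on $\mathcal D$.*

*(i) $Q\le C\varepsilon$ and $LQ\le-cQ+C\varepsilon^2$.*

*(ii) $|U|^2+\varepsilon(Rs-1)^2\le CQ$.*

*(iii) $|\nabla Q|+|\nabla U|\le C/n$, $\ \Gamma(U)\le C\varepsilon/n$, and $\Gamma(Q)\le C(Q+\varepsilon^2)/n$.*

*(iv) Any two fields $f,f'$ satisfy*
$$\langle Sff'^T\rangle=s\,[f,f']+O(\sqrt{\varepsilon Q}).\tag{9}$$
*Here $[f,f']=\langle ff'\rangle$ if both are static, $[f,f']=0$ if exactly one is, and $[Mz,M'z]=(M,M')\Sigma$.*

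*(v) $\|(E^A)^Tz\|_4^4\le CH$, $\ H\le C\varepsilon$, and $LH\le-cH+C\varepsilon^2$. The last bound persists when the spreading rates of $A$ are multiplied by any factor in $[0,1]$.*

*Proof:* See Appendix. ∎

For $\Lambda>0$ write $\mathcal H_\Lambda F=\Lambda^{-1}e^{-\Lambda F}Le^{\Lambda F}$, and let $\mathcal H_0=L$.

**Lemma 2 (Corrected Test Functions).** *Let Assumption 1 hold, let $\psi$ be smooth on $[0,m]$, and let $0\le\Lambda\le n\varepsilon$. There are functions $F^\pm$ with $|F^\pm-\psi(w)|\le C\sqrt\varepsilon$ such that, on $\mathcal D$,*
$$\pm\left\{\mathcal H_\Lambda F^\pm-a\left[\Big(g+(Rs-1)\Delta+\frac{\delta_B-\delta_A}{n\nu}\Big)\psi'+\frac{\psi''+\Lambda\psi'^2}{n}\right]\right\}\le C\varepsilon^{3/2}.\tag{10}$$
*Here $a,g,\nu,\psi$ are evaluated at $w$, and $C$ depends on the network only through $C_0$. If $\Delta=O(\varepsilon)$, the term $(Rs-1)\Delta$ may be omitted.*

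*Proof:* Let $\mathcal E=Q/\sqrt\varepsilon+\varepsilon^{3/2}$, which dominates $\sqrt{\varepsilon Q}$. The point $p$ is within $O(|Rs-1|)$ of $(w,m-w)$. By Lemma 1(ii), we may replace one by the other in any smooth coefficient of size $O(\varepsilon)$, at a cost $O(\mathcal E)$.

*Drift of $\psi(w)$.* The coordinate $p_k$ jumps by $\pm1/n$ at total rate $n(2\delta_kp_k+O(|Rs-1|+\sqrt\varepsilon))$. Taylor's formula and (4)–(7) give
$$L\psi(w)=\psi'\,[Rs\,a\Delta+\ell(p)\cdot U]+\frac an\Big[\psi''+\frac{\delta_B-\delta_A}\nu\psi'\Big]+O(\mathcal E).\tag{11}$$
Here $\ell(p)\cdot U$ is the part of $\sum_kR\delta_k\,\partial_kw\,\langle S\phi^k\rangle$ that comes from the last three terms of (5).

*Drift of $U$.* For a static field $f$, equation (4) gives
$$L\langle fz\rangle=-K\langle fz\rangle+RD\langle Sf\phi\rangle.$$
Similarly,
$$LW^k=-KW^k-W^kK^T+\langle e\,(E^kz)^T\rangle+\langle((E^k)^Tz)\,e^T\rangle+O(\varepsilon^{3/2}).$$
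The last error comes from both factors jumping together, and is bounded in Step 3 of the Appendix.

Insert the definition of $\phi$. The terms containing $\mu_l$ or $\langle S\phi\rangle$ are $O(\sqrt\varepsilon|U|)$, and (9) evaluates the others. Thus
$$LU=-\mathbf K(p)U+B(p)+O(\mathcal E),\tag{12}$$
where $\mathbf K$ acts as $K$ on vectors and as $W\mapsto KW+WK^T$ on matrices. The blocks of $B$ for $\langle fz\rangle$ and for $W^k$ are
$$Rs\,D\operatorname{diag}(p)\big(\langle fr^A\rangle,\langle fr^B\rangle\big)^T,$$
$$Rs\big[D\operatorname{diag}_l(q_{kl}+\omega_{kl})\Sigma+\Sigma\operatorname{diag}_l(q_{kl}-\omega_{kl})D\big].$$
Since $K$ has positive trace and determinant, $\mathbf K$ has a smooth inverse.

*The stationary value of $U$.* In the interior of the segment we have
$$Rs=1,\quad K\Sigma=D\operatorname{diag}(p),\quad\mathbf 1^T\Sigma=sp^T,\quad\operatorname{tr}K=R\big(\delta_A(1-y)+\delta_B(1-x)\big).$$
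The matrix $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ satisfies $KJ+JK^T=(\operatorname{tr}K)J$. Substitution now shows that the blocks of $\mathbf K^{-1}B$ are
$$\Sigma\big(\langle fr^A\rangle,\langle fr^B\rangle\big)^T\quad\text{and}\quad\Sigma\operatorname{diag}_l\Big(\frac{q_{kl}}{p_l}\Big)\Sigma+\frac{xy(\delta_B\omega_{kB}-\delta_A\omega_{kA})}{\operatorname{tr}K}J.$$
Put these into (5). With $l$ the index other than $k$, the quantity $R\langle S\phi^k\rangle/p_k$ becomes
$$\mu_k+\langle u^kr^k\rangle-\langle(r^k+u^k)(xr^A+yr^B)\rangle-(1-p_k)q_{kk}+p_lq_{kl}-\frac{Rp_l(\delta_k\omega_{kk}-\delta_l\omega_{kl})}{\operatorname{tr}K}.$$
The value for $A$ minus the value for $B$ is $g$. By (6), $\ell\cdot\mathbf K^{-1}B=a(g-\Delta)$ on the segment. This extends to its endpoints by continuity.

*The corrector.* Let $h(p)=\psi'(w)\mathbf K^{-T}\ell$, and set
$$F^\pm=\psi(w)+h\cdot U\pm bQ/\sqrt\varepsilon.$$
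We have $|Lh|\le C(|Rs-1|+\sqrt\varepsilon)$ and $\sqrt{\Gamma(h)\Gamma(U)}\le C\varepsilon^{3/2}$. Hence $L(h\cdot U)=h\cdot LU+O(\mathcal E)$.

By (11) and (12), the terms linear in $U$ cancel in $L(\psi(w)+h\cdot U)$. What remains is the main term of (10) with $\Lambda=0$, plus $O(\mathcal E)$. For a large constant $b$, Lemma 1(i) absorbs the part $Q/\sqrt\varepsilon$ of this error. If $\Delta=O(\varepsilon)$, then $(Rs-1)\Delta=O(\mathcal E)$ is absorbed as well.

For $\Lambda>0$, Lemma 1(iii) gives $\Lambda|\nabla F^\pm|=O(\sqrt\varepsilon)$ and $\Gamma(F^\pm-\psi(w))=O((\varepsilon+Q/\varepsilon)/n)$. Expanding the exponential and using (7) and the Cauchy–Schwarz inequality,
$$\big|\mathcal H_\Lambda F^\pm-LF^\pm-\Lambda a\psi'^2/n\big|\le C_b(\sqrt{\varepsilon Q}+\varepsilon^{3/2})\le Q/\sqrt\varepsilon+C_b'\varepsilon^{3/2}.$$
The coefficient of $Q$ on the right does not depend on $b$, so the same absorption applies. ∎

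**Theorem 1 (Slow Dynamics).** *Let Assumptions 1 and 2 hold.*

*(i) For the exact process, $w(t/\varepsilon)$ converges in distribution, uniformly on compact time intervals, to the solution of*
$$d\xi=a(\xi)\Big[G(\xi)+\vartheta\frac{\delta_B-\delta_A}{\nu(\xi)}\Big]dt+\sqrt{2\vartheta a(\xi)}\,d\mathsf B,\qquad\xi_0=w(x_0,y_0),\tag{13}$$
*where $\mathsf B$ is a Brownian motion. For each $t>0$, $p(t/\varepsilon)$ converges in distribution to $(\xi_t,m-\xi_t)$.*

*(ii) For the mean-field model, the corresponding limit solves $\dot\xi=a(\xi)G^{\rm mf}(\xi)$. If $G^{\rm mf}(0)>0>G^{\rm mf}(m)$ and $x^*$ is the zero of $G^{\rm mf}$, then $\limsup_{t\to\infty}|p(t)-(x^*,m-x^*)|\to0$ as $n\to\infty$.*

*Proof:* (i) By (8) we may stop the process on leaving $\mathcal D$. Let $\mathcal G$ be the generator of (13), and put $\xi^n_t=w(t/\varepsilon)$. Apply Dynkin's formula to $F^+$ and to $F^-$ with $\Lambda=0$. Uniformly over bounded stopping times $\tau\le\tau'$,
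$$\mathbb E\Big[\psi(\xi^n_{\tau'})-\psi(\xi^n_\tau)-\int_\tau^{\tau'}\mathcal G\psi(\xi^n_t)\,dt\ \Big|\ \mathcal F_\tau\Big]=o(1).$$
The choices $\psi(w)=w$ and $\psi(w)=w^2$ give $\mathbb E(\xi^n_{\tau'}-\xi^n_\tau)^2\le C\,\mathbb E(\tau'-\tau)+o(1)$, so Aldous's criterion applies. The jumps are $O(1/n)$. Every limit is therefore continuous and solves the martingale problem for $\mathcal G$, whose solution is unique by the Yamada–Watanabe theorem. Finally, Lemma 1(i)–(ii) shows that $Rs-1\to0$ in probability at time $t/\varepsilon$.

(ii) The mean-field model obeys (4), except for an extra term $-(R/n)S_iDZ_i$ in $\dot Z_i$. It remains in $\mathcal D$. The contraction in Step 1 of the Appendix and the equation for $s$ give
$$\|z\|_2+|Rs-1|\le C(e^{-ct}+\sqrt\varepsilon).$$
Up to time $t_0=C\log(1/\varepsilon)$, the coordinate $w$ moves by $O(\sqrt\varepsilon\,t_0)=o(1)$.

After $t_0$, the vector $U$ and the $2$-norms of the dynamic fields are $O(\varepsilon)$. So (9) holds with error $O(\varepsilon^{3/2})$, provided $[Mz,M'z]$ is replaced by $0$. The extra term adds $O(\sqrt\varepsilon/n)$ to $\dot U$. It adds $-(Rs/n)Dp+O(\varepsilon/n)$ to $\dot p$, and multiples of $Dp$ do not move $w$. The computation of Lemma 2, with $q=\omega=0$ and no jump terms, now gives
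$$\frac d{dt}(w+h\cdot U)=a(w)g^{\rm mf}(w)+O(\varepsilon^{3/2})\qquad\text{for all }t\ge t_0.$$
Gronwall's inequality gives the first claim, and the sign of the right side gives the second. ∎

We define the *coexistence window* as the interval of values of $\Delta$ for which $g(0)>0>g(m)$. The *mean-field window* is defined in the same way from $g^{\rm mf}$. The function $G$ is a polynomial of degree at most two divided by a positive affine function. Hence $G(0)>0>G(m)$ forces it to have exactly one zero.

**Corollary 1 (Undirected Layers).** *Suppose the rates are symmetric. Put $v=\|r^A-r^B\|_2^2$ and $q=(E^A-E^B,E^A-E^B)$. The mean-field window has length $2mv$, and the coexistence window has length $m(2v-q)_+$. If $q>2v$, then $g(0)<0<g(m)$ on an interval of values of $\Delta$ of length $m(q-2v)$.*

*Proof:* Here $u^k=r^k$ and $\omega=0$. So $g^{\rm mf}$ and $g$ are affine in $x$, with slopes $-2v$ and $q-2v$. ∎

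**Remark 1 (A Degree Criterion).** Consider unweighted layers of equal mean degree $d$. To leading order, $d^2v$ is the variance of the difference between a node's two degrees. Likewise, $d^2q$ is the mean number of edges at a node that lie in exactly one layer. The mean-field window is nonempty whenever the variance is positive, in line with [3]. The exact process needs the variance to exceed *half the number of unshared edges*. Below that level the limit equation with $\vartheta=0$ can be bistable, so that the initial prevalences decide which process dominates.

**Remark 2 (Known Cases).** On identical undirected layers, $g=\Delta+o(\varepsilon)$, which matches the rule proved on lattices in [12]. On the complete graph with $\Delta=0$, (13) recovers the diffusion approximation of [10].

## IV. Lifetime of Coexistence

Let $T_k$ be the time at which no node carries $k$ any longer, and let $T=\min(T_A,T_B)$.

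**Problem 2 (Lifetime).** Determine the asymptotic size of $T$.

Theorem 1 cannot distinguish a small prevalence from extinction. The next lemma bridges that gap.

**Lemma 3 (From Rarity to Extinction).** *Let Assumption 1 hold with $\Delta=O(\varepsilon)$, and fix a small $\theta>0$. From any configuration in $\mathcal D'$ with $w\le\theta$, there is a law $\tilde{\mathbb P}$ such that*
$$\mathrm{Ent}\le Cn\varepsilon(\sqrt\theta+o(1)),\qquad\tilde{\mathbb P}\big(T_A\le\theta^{1/4}/\varepsilon+C\log n\big)\ge1-C\theta^{1/4}-o(1).$$
*The bounds are uniform in the configuration, and $C$ does not depend on $\theta$. The same holds for $B$ when $w\ge m-\theta$.*

*Proof:* We multiply the spreading rates of $A$ by $1-\lambda$, changing $\lambda$ in four steps, and write $L_\lambda$ for the resulting generator. Infections by $A$ have total rate at most $Cnx$, so entropy accrues at rate at most $Cn\lambda^2x$. On $\mathcal D$, the quantities $x$ and $w$ are comparable.

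In Steps 1–3 we abandon the attempt, setting $\lambda=0$ from then on, if $w\ge m/2$ or the process leaves $\mathcal D$. In those steps $\lambda=o(1)$ and the expected durations are polynomial in $n$. So (8) still applies, and leaving $\mathcal D$ has probability $o(1)$.

We use one estimate repeatedly. Suppose $F\ge w-\rho$, and $L_\lambda F\le-c\lambda w$ whenever $\zeta\le w\le m/2$. Let $\tau$ be the first time that $w\le\zeta$ or we abandon. Dynkin's formula gives
$$c\lambda\,\tilde{\mathbb E}\int_0^\tau w\,dt+\tilde{\mathbb E}\,w(\tau)\le\tilde{\mathbb E}F(0)+\rho=:\varphi.\tag{14}$$
Such a descent costs entropy $O(n\lambda\varphi)$ and takes expected time $O(\varphi/(\lambda\zeta))$. It ends with $w\ge m/2$ with probability $O(\varphi)$.

*Step 1.* For each level $\zeta_j=2^{-j}\theta\ge\varepsilon^{7/8}$, descend from $\zeta_j$ to $\zeta_{j+1}$ using $\lambda=C_1\varepsilon/\sqrt{\zeta_j}$. Since $\lambda\le\sqrt\varepsilon$, the modified network satisfies Assumption 1 with a fixed constant. Its advantage is $-\lambda(1+o(1))+O(\varepsilon)$. Lemma 2 with $\psi(w)=w$ and $\Lambda=0$ gives a function $F$ with $|F-w|\le C\sqrt\varepsilon$ and
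$$L_\lambda F\le a(w)(-c\lambda+C\varepsilon)+C\varepsilon^{3/2}.$$
For large $C_1$ this is at most $-c'\lambda w$ on $\zeta_{j+1}\le w\le m/2$, because $\lambda w\ge\varepsilon^{23/16}$ there.

Apply (14) with $\varphi=C(\zeta_j+\sqrt\varepsilon)$ and sum over $j$. The entropy is $O(n\varepsilon(\sqrt\theta+\varepsilon^{1/16}))$, and the expected time is $O((\sqrt\theta+\varepsilon^{1/16})/\varepsilon)$. We abandon with probability $O(\theta)+o(1)$. Otherwise we end with $w\le\varepsilon^{7/8}$.

*Step 2.* The first two $y$-derivatives of $w$ are $O(x)$. So (4) and (6) give, for every $\lambda$,
$$L_\lambda w\le-\lambda Rs\,a(w)+C|\langle S\phi^A\rangle|+C\sqrt\varepsilon\,x.\tag{15}$$
Write $\langle S\phi^A\rangle=\langle Z^A\,(E^A)^TS\rangle$. By Hölder's inequality, its modulus is at most $C\sqrt{\varepsilon x}$, and also at most $Cx^{3/4}(\varepsilon^2+H)^{1/4}$.

Run with $\lambda=0$ for time $C\log(1/\varepsilon)$. The first bound gives $\frac d{dt}\tilde{\mathbb E}w\le C(\varepsilon\,\tilde{\mathbb E}w)^{1/2}$ for the stopped process. Hence $\tilde{\mathbb E}w$ remains $O(\varepsilon^{7/8})$, and we abandon with probability $o(1)$. By Lemma 1(v), the final expectation of $H$ on the remaining event is $O(\varepsilon^2)$.

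*Step 3.* Take $\lambda=\varepsilon^{3/16}$. For $w\le m/2$, the second bound, (15) and Young's inequality give
$$L_\lambda w\le-c\lambda w+C(\varepsilon^2+H)/\lambda^3.$$
By Lemma 1(v), for suitable constants $C_2,C_3$, estimate (14) applies with $F=w+C_2H/\lambda^3$, $\rho=0$ and $\zeta=C_3\varepsilon^{5/4}$. Here $\varphi=O(\varepsilon^{7/8})$. The entropy is $O(n\varepsilon^{17/16})$, and the expected time is $O(\varepsilon^{-9/16})$.

*Step 4.* Take $\lambda=1$ for time $(2/\delta_A)\log n$. Now $\tilde{\mathbb E}x$ decays at rate $\delta_A$, so the entropy is $O(n\varepsilon^{5/4})$. Process $A$ is then extinct with probability at least $1-1/n$.

Adding the entropies and applying Markov's inequality to the duration of Steps 1–3 completes the proof. ∎

**Theorem 2 (Sparse Layers).** *Let Assumptions 1 and 2 hold, with $n\varepsilon/\log n\to\infty$. Suppose $G>0$ on $[0,x^*)$ and $G<0$ on $(x^*,m]$ for some $x^*\in[0,m]$. Put*
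$$V_A=\int_0^{x^*}G,\qquad V_B=\int_{x^*}^m|G|.$$
*Then $(n\varepsilon)^{-1}\log T\to\min(V_A,V_B)$ in probability. Moreover, $T_k\ge e^{n\varepsilon(V_k-\kappa)}$ w.h.p. for each $k$ and each $\kappa>0$. If $V_A\ne V_B$, the process with the smaller value dies first w.h.p.*

*Proof:* Take $\Lambda=n\varepsilon$. The main term of (10) is then $\varepsilon\,a\,\psi'(G+\psi')+o(\varepsilon)$. All times considered are $e^{O(\Lambda)}$, so the process stays in $\mathcal D'$ w.h.p. Fix small $\kappa,\theta>0$.

*Lower bound.* We treat $A$. If $x^*=0$, Theorem 1 already gives $T_A\ge1$ w.h.p.

Otherwise, let $\chi$ be a smooth function with values in $[0,1-\kappa]$ that equals $1-\kappa$ on $[0,x^*-2\theta]$ and vanishes on $[x^*-\theta,m]$. Put $\psi(w)=\int_w^m\chi G$. On $\theta\le w\le x^*-2\theta$ we have $\psi'(G+\psi')=-\kappa(1-\kappa)G^2$, so $\mathcal H_\Lambda F^+\le0$ for large $n$. On $w\ge x^*-2\theta$ we have $F^+\le C\theta$ and $\mathcal H_\Lambda F^+\le1$. Hence $Le^{\Lambda F^+}\le\Lambda e^{C\theta\Lambda}$ whenever $w\ge\theta$.

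By Theorem 1, the process reaches $w\ge x^*-2\theta$ w.h.p. From there, optional stopping bounds the probability of reaching $w<\theta$ within time $t$, before leaving $\mathcal D$, by
$$(1+\Lambda t)\exp\big(-\Lambda[(1-\kappa)V_A-C\theta-o(1)]\big).$$
Since $\kappa$ and $\theta$ are arbitrary, the lower bound follows.

*Upper bound.* Choose a smooth $\psi$ with $G_++\kappa\le-\psi'\le G_++2\kappa$. Then $\psi'(G+\psi')\ge\kappa^2$, and the oscillation of $\psi$ is at most $V_A+2\kappa$. Thus
$$Le^{\Lambda F^-}\ge c\Lambda\varepsilon\,e^{\Lambda F^-}\qquad\text{on }\mathcal D\cap\{\theta<w<m-\theta\}.$$
By Dynkin's formula and $1/\varepsilon\le n=e^{o(\Lambda)}$, the expected exit time from this set is at most $e^{\Lambda(V_A+3\kappa)}$, whatever the starting point.

Take $\theta$ small in terms of $\kappa$. After each exit that occurs in $\mathcal D'$, Lemma 3 and Proposition 1 show that one process dies within time $Cn$ with probability at least $e^{-\kappa\Lambda}$. So $\lceil e^{2\kappa\Lambda}\rceil$ successive attempts suffice w.h.p. Markov's inequality applied to their total duration gives $T\le e^{\Lambda(V_A+6\kappa)}$ w.h.p.

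Exchanging $A$ and $B$ gives the bounds with $V_B$. The last assertion follows by comparing the upper and lower bounds. ∎

**Theorem 3 (Dense Layers).** *Let Assumptions 1 and 2 hold with $\vartheta>0$. Then $\varepsilon T$ converges in distribution to the time at which the diffusion (13) hits $\{0,m\}$. That time has finite mean.*

*Proof:* The scale function of (13) is bi-Lipschitz, and its speed density is comparable to $1/(\xi(m-\xi))$. The Green function formula therefore gives a finite mean hitting time $\tau_0$.

Let $\tau^n_\theta$ be the exit time of $w$ from $(\theta,m-\theta)$, so that $\tau_\theta^n\le T$. The diffusion is nondegenerate at $\theta$ and $m-\theta$. By Theorem 1, $\varepsilon\tau^n_\theta$ converges in distribution to its exit time $\tau_\theta$, and $\tau_\theta\uparrow\tau_0$ as $\theta\downarrow0$.

Since $n\varepsilon$ is bounded, Lemma 3 and Proposition 1 give $\varepsilon(T-\tau_\theta^n)\le\theta^{1/4}+o(1)$ with probability at least $1-C\theta^{1/4}-o(1)$. Let $n\to\infty$ and then $\theta\to0$. ∎

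## V. Examples and Discussion

### A. Random Layers

**Corollary 2 (Erdős–Rényi Layers).** *Let the layers be independent random graphs with edge probability $d/n$, where $d\ge\log n$ and $d/n\to\vartheta<1$. Give each layer a constant spreading rate, chosen so that $R_k=R+O(1/d)$ and $d\Delta\to\Delta_\infty$. With $\varepsilon=1/d$, Assumption 1 holds w.h.p., and $g^{\rm mf}/\varepsilon$ and $g/\varepsilon$ converge in probability to the following limits.*

| Layers | $G^{\rm mf}(x)$ | $G(x)$ |
|---|---|---|
| undirected | $\Delta_\infty+2(1-\vartheta)(m-2x)$ | $\Delta_\infty+(1-\vartheta)(m-2x)$ |
| directed, $\delta_A=\delta_B$ | $\Delta_\infty+(1-\vartheta)(m-2x)$ | $\Delta_\infty+\dfrac{(1-\vartheta)(m-2x)}{2R+2}$ |

*Proof:* A symmetric random adjacency matrix with independent edges of probability at most $d/n$, where $d\ge c\log n$, is within $C\sqrt d$ of its mean in spectral norm w.h.p. [18, Thm. 5.2]. The directed case follows by passing to the bipartite symmetric dilation. Chernoff's bound makes all degrees $O(d)$ w.h.p.

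The normalized degrees $(\deg_i-d)/\sqrt d$ have bounded eighth moments, and two degrees share at most one edge variable. Chebyshev's inequality therefore concentrates their empirical moments up to order four, as well as the edge counts. This gives Assumption 1.

It also shows that the cross-layer coefficients in (2) and (3) are $o(1/d)$. The vector $d\,(\langle(r^k)^2\rangle,\langle u^kr^k\rangle,q_{kk},\omega_{kk})$ tends to $(1-\vartheta)(1,1,1,0)$ in the undirected case, and to $(1-\vartheta)(1,0,\frac12,\frac12)$ in the directed case. Substitute these values in (2) and (3). ∎

Consider undirected layers with $d=o(n/\log n)$, and initial prevalences as in Assumption 2. For $|\Delta_\infty|<m$, Theorem 2 gives
$$T=\exp\Big[\Big(\frac{(m-|\Delta_\infty|)^2}{4}+o(1)\Big)\frac nd\Big]$$
in probability. For $m<|\Delta_\infty|<2m$, the mean-field model keeps both processes at positive prevalence forever. In the exact process, one prevalence falls below any fixed positive level in time $O(d)$.

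On dense layers, Theorem 3 shows that one process dies in time of order $n$, whatever the value of $\Delta_\infty$. This is the same time scale on which the mean-field model approaches its coexistence state.

**Remark 3 (The Experiment of [1]).** Equation (13) has both features reported in [1]: a drift that differs from the mean-field drift, and sample paths that do not concentrate. Our results are asymptotic, and we do not claim to reproduce that particular 100-node experiment.

### B. Optimal Designs

The program of [1] minimizes cost subject to a stability margin for
$$J_{11}=\operatorname{diag}(1-\bar\Phi^B)(\beta^A)^T-\delta_AI,$$
where $\bar\Phi^B$ is the mean-field steady state of $B$ alone. We use the edge cost $1/\beta_{ij}^A$ from its simulations and hold the healing rates fixed.

**Corollary 3 (Reversal of a Design).** *Let the layers be undirected regular graphs of degrees $d_A,d_B$, with nontrivial eigenvalues $O(\sqrt{d_B})$ and $o(nd_B)$ common edges. Suppose that $d_B\to\infty$, $d_B=o(n/\log n)$ and $d_A/d_B\to\gamma\in(R,\infty)$. Let $B$ have a constant spreading rate with $R_B=R$.*

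*Fix $0<\kappa<1/R-1/\gamma$. Let $\beta^A$ minimize $\sum1/\beta^A_{ij}$, summed over the edges of layer $A$, subject to $\lambda_{\max}(J_{11})\le-\delta_A\kappa/d_B$. From initial prevalences as in Assumption 2, w.h.p. $B$ dies by time $e^{o(n/d_B)}$, while $A$ survives beyond time $e^{cn/d_B}$.*

*Proof:* Here $\bar\Phi^B=m\mathbf 1$. So the constraint says that the spectral radius of $\beta^A$ is at most $R\delta_A(1-\kappa/d_B)$.

Let $f$ be the positive Perron vector of $(\beta^A)^T$. The spectral radius equals $n^{-1}\sum_{i,j}\beta^A_{ji}f_j/f_i$. By the AM–GM inequality and regularity, it is at least $d_A$ times the geometric mean of the rates, and hence at least $d_A$ times their harmonic mean. Equality throughout holds exactly for constant rates. The minimizer is therefore constant, with $\Delta=-\kappa/d_B$.

Assumption 1 holds with $\varepsilon=1/d_B$. We have $r^k=u^k=0$, $q_{kk}\sim1/d_k$ and $q_{AB}=o(\varepsilon)$. Thus $G^{\rm mf}=-\kappa<0$, whereas
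$$G(x)=-\kappa-\frac{1-x}\gamma+\frac1R+x>0.$$
Apply Theorem 2 with $x^*=m$, for which $V_B=0<V_A$. ∎

Independent uniform random regular graphs of degree $O(n^{2/3})$ satisfy the spectral hypothesis w.h.p. [19]. They satisfy the overlap hypothesis by a first-moment bound.

**Remark 4 (When the Error Is Favorable).** For undirected layers with $q_{AA}=q_{BB}$, equation (3) gives $g(0)=g^{\rm mf}(0)-mq/2$, with $q$ as in Corollary 1. On such layers the mean-field model can only overstate the growth of a rare process. The failure in Corollary 3 comes from relying on a competitor whose layer is sparser by a factor exceeding $R$.

## VI. Summary and Future Work

On high-degree bilayer expanders with nearly equal reproduction numbers, correlations between neighbors matter as much as everything the mean-field model retains about the two layers. Equation (3) accounts for them. It gives the coexistence window and the lifetime of coexistence, and it shows that a mean-field design can need a stability margin of order $1/d$.

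Our results require node-independent healing rates, nearly regular layers and a degree that tends to infinity. We have not treated fixed small degrees, or the extinction time on sparse layers when the limit equation is bistable. For undirected layers the correction in (3) is quadratic in the spreading rates, so it would be natural to seek a tractable allocation program that includes it.

## Appendix

*Proof of Lemma 1:* Let $M,M'$ range over $E^A$, $E^B$ and their transposes. The matrix $\tilde M=M(I-\Pi)$ has norm $O(\sqrt\varepsilon)$, entries $O(\varepsilon)$, and bounded absolute row and column sums.

A transition at node $j$ changes $Z_j$ by a signed unit vector $\sigma$. It changes $z_i$ by $(I-\Pi)_{ij}\sigma$ and $(Mz)_i$ by $\tilde M_{ij}\sigma$. All transition rates are bounded. Every field satisfies $\|f\|_\infty\le C$ and $\|f\|_2\le C\sqrt\varepsilon$.

*Step 1: a smooth contracting norm.* Identify $(v_1,v_2)$ with the zero-mass measure $(v_1,v_2,-v_1-v_2)$ on $\{A,B,S\}$. Then $-K$ is the forward generator of a chain that jumps from $A$ and $B$ to $S$ at rate at least $\delta=\min_k\delta_k$. So $e^{-tK}$ contracts the total variation norm $|\cdot|_{\rm tv}$ by the factor $e^{-\delta t}$.

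On tensors of order two or three, let $K$ act on each factor and sum the results. The same contraction holds there. It is uniform over $p\ge0$ with $x+y\le1$.

On each of these tensor spaces define $|v|_*=\int|Pv|_{\rm tv}\,\chi(P)\,dP$, where $\chi$ is a smooth probability density supported on invertible linear maps near the identity. This norm is smooth away from $0$. If the support is small enough, $PKP^{-1}$ is within $\delta/2$ of $K$ in the operator norm of $|\cdot|_{\rm tv}$. Hence $|e^{-tK}v|_*\le e^{-\delta t/2}|v|_*$.

By homogeneity, $|\cdot|_*^2$ has a Lipschitz gradient, and the Hessian of $|v|_*^4$ is $O(|v|^2)$. Consequently, for a tensor-valued function $Y$,
$$LY=-KY+e_Y\quad\Longrightarrow\quad L|Y|_*^2\le-c|Y|^2+C|e_Y|^2+C\Gamma(Y).\tag{16}$$

*Step 2: fourth moments.* Let $H=\sum_M\langle|Mz|_*^4\rangle$, so that $H\le C\varepsilon$. For $f=Mz$ we have $Lf_i=-Kf_i+(Me)_i$. By Taylor's formula and Young's inequality,
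$$\begin{aligned}L|f_i|_*^4&\le-c|f_i|^4+C|f_i|^3|(Me)_i|+C\sum_j\big(|f_i|^2\tilde M_{ij}^2+\tilde M_{ij}^4\big)\\&\le-c'|f_i|^4+C|(Me)_i|^4+C\varepsilon^2.\end{aligned}$$
Riesz–Thorin interpolation between the $2$-norm and the $\infty$-norm gives $\|Me\|_4^4\le C\varepsilon\|e\|_4^4\le C\varepsilon(\varepsilon^2+H)$. Hence $LH\le-cH+C\varepsilon^2$.

Multiplying the spreading rates of $A$ by $1-\lambda$ replaces $x$ by $(1-\lambda)x$ in $K$ and multiplies $e^A$ by $1-\lambda$. The argument is unchanged, which proves (v).

A transition at $j$ satisfies
$$|\nabla H|\le\frac Cn\sum_M\sum_i|\tilde M_{ij}|\big(|(Mz)_i|^3+\varepsilon^3\big).$$
The bounded row and column sums and Schur's test give $|\nabla H|\le C/n$ and $\Gamma(H)\le C(H+\varepsilon^2)/n$.

*Step 3: linear and quadratic statistics.* A *linear statistic* is $Y=\langle vz\rangle$, where $v$ is a static field or $\varepsilon^{-1/2}$ times one of
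$$M^Tf\ \ (f\text{ static}),\qquad\big((M^TM')_{ii}\big)_i,\qquad(\tilde M\circ\tilde M')\mathbf 1.$$
A *quadratic statistic* is $Y=\langle z\,(Nz)^T\rangle$, where $N$ is one of
$$E^A,\qquad E^B,\qquad\varepsilon^{-1/2}(M^TM')^\circ,\qquad\varepsilon^{-1/2}(\tilde M\circ\tilde M')^\circ.$$
In all cases $\|v\|_2,\|N\|\le C\sqrt\varepsilon$. For the entrywise products this holds because their absolute row and column sums are $O(\varepsilon)$.

We apply (4) to each factor $z$. The terms containing $e$ are $O(\varepsilon)$. In a quadratic statistic, both factors jump at a transition at $j$, which contributes $n^{-1}((I-\Pi)N(I-\Pi))_{jj}\,\sigma\sigma^T$. Since $N_{jj}=0$, the moduli of these contributions sum to $O(\|N\|/n)=O(\varepsilon^{3/2})$.

The single-factor jumps are $n^{-1}$ times the centered entries of $v$, $Nz$ or $N^Tz$. Therefore
$$|e_Y|\le C\varepsilon,\qquad\Gamma(Y)\le C\varepsilon/n.$$
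On $\mathcal D$, the scalar $Y=\sqrt\varepsilon(Rs-1)$ obeys the same bounds, with $K$ replaced by $R(\delta_Ax+\delta_By)\ge c$. We count it as a statistic too.

Let $Q_1$ be $H$ plus the sum of $|Y|_*^2$ over these finitely many statistics. By (16) and Step 2, $LQ_1\le-cQ_1+C\varepsilon^2$.

*Step 4: cubic statistics.* For fields $f,f'$, let $X=\langle z\otimes f\otimes f'\rangle$. In $LX+KX$, the terms containing $e$ are bounded by
$$C\|e\|_2\|f\|_4\|f'\|_4+C\varepsilon^{3/2}\le C\sqrt\varepsilon\,(\varepsilon+\sqrt H).$$
The other terms come from several factors jumping together at a node $j$. There are three kinds.

- If $z$ and $f=Mz$ jump, the contribution is $n^{-1}\sigma\otimes\sigma\otimes\big(\tilde M_{jj}f'_j-(\tilde M^Tf')_j/n\big)$. These sum to $O(\varepsilon^{3/2})$. The case of $z$ and $f'$ is the same.
- If all three factors jump, the contributions sum to $O(\varepsilon^2)$.
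- If $f=Mz$ and $f'=M'z$ jump, the total is $\langle z\otimes(\tilde M\circ\tilde M')\Xi\rangle$, where $\Xi_j=\operatorname{diag}_k\big(\delta_k(RS_j(p_k+\phi_j^k)+Z_j^k)\big)$.

Up to $O(|\phi_j|)$, the matrix $\Xi_j$ is an affine function of $z_j$ whose coefficients are bounded and independent of $j$. The diagonal of $\tilde M\circ\tilde M'$ is $O(\varepsilon^2)$. The third total is therefore $\sqrt\varepsilon$ times a bounded combination of statistics from Step 3, plus $O(\varepsilon^{3/2})$.

We next bound $\Gamma(X)$. Each multiple-jump contribution is $O(\varepsilon/n)$. The single-jump contributions are $n^{-1}$ times the entries of $f\otimes f'-\langle f\otimes f'\rangle$, of $\tilde M^T(z\otimes f')$, or of $\tilde M'^T(z\otimes f)$. Hence $\Gamma(X)\le C(\varepsilon^2+H)/n$.

The *cubic statistic* $Y=X/\sqrt\varepsilon$ thus satisfies
$$|e_Y|^2\le C(Q_1+\varepsilon^2),\qquad\Gamma(Y)\le C(\varepsilon^2+H)/(n\varepsilon).$$

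*Step 5: the function $Q$.* Let $Q$ be $C_4Q_1$ plus the sum of $|Y|_*^2$ over the cubic statistics. For large $C_4$, (16) gives $LQ\le-cQ+C\varepsilon^2$. Every statistic is $O(\sqrt\varepsilon)$, so $Q\le C\varepsilon$. This proves (i), and (ii) holds by construction.

The vector $U$ and every $\sqrt\varepsilon\,Y$ are built from bounded arrays and from matrices with bounded absolute row and column sums. They therefore jump by $O(1/n)$, and so does $Q$. Every statistic satisfies $\Gamma(Y)\le C\min(1/n,\ \varepsilon^2+H)$, whence
$$\Gamma(|Y|_*^2)\le C\,\Gamma(Y)\big(|Y|^2+\Gamma(Y)\big)\le C(Q+\varepsilon^2)/n.$$
Together with Steps 2 and 3, this proves (iii).

*Step 6: proof of (iv).* Since $S_i=s-\mathbf 1^Tz_i$, the cubic statistics give
$$\langle Sff'^T\rangle=s\langle ff'^T\rangle+O(\sqrt{\varepsilon Q}).$$
This settles the case of two static fields.

If $f$ is static and $f'=Mz$, then $\langle ff'\rangle=\langle(M^Tf)z\rangle$ is $\sqrt\varepsilon$ times a linear statistic.

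If $f=Mz$ and $f'=M'z$, then $\langle ff'^T\rangle=\langle z\,(M^TM'z)^T\rangle$. The off-diagonal part of $M^TM'$ contributes $\sqrt\varepsilon$ times a quadratic statistic. For the diagonal part, use the identity
$$z_iz_i^T=\Sigma+\operatorname{diag}(z_i)-z_ip^T-pz_i^T.$$
It yields $(M,M')\Sigma$ plus $\sqrt\varepsilon$ times a bounded combination of linear statistics. This proves (9). ∎
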